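# Explicit Multipliers for Optimization under Connected Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Nohadani and Sharma reformulated a multiperiod distributionally robust constraint, whose moment bounds depend on the preceding realization, as an infinite dimensional system of inequalities. Their proof invokes conic duality over measures in every period. We give a short, self-contained proof that writes down a solution of the system: each multiplier is one Gaussian integral. No duality, separation, or Hahn–Banach theorem is invoked. We assume compact supports, existence of the expectations, and the relative interior condition in the sense of conic duality, which here means strict feasibility. The proof covers both the raw second moment bound, to which the original system corresponds, and the centered one. For bounded Borel costs and Borel parameters, the same formula gives Borel decision rules.

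**Keywords** Distributionally Robust Optimization · Connected Sets · Moment Problems · Steiner Point.

## 1 Introduction

Distributionally robust optimization (DRO) protects a decision against all distributions in a given set. When the set is described by moments, the worst-case expectation can be traded for multipliers that satisfy pointwise inequalities [4, 8]. Nohadani and Sharma [10] carried this over to connected uncertainty (CU) sets, in which the moment bounds of each period are functions of the last observation. Their main result, Theorem 1 of [10], replaces a nested worst-case constraint by a system whose variables are also functions of that observation.

The proof in [10] dualizes one period at a time. Its essential step, the existence of multipliers that attain the worst-case value, is taken from Shapiro [12]. The proofs of this step that we know rest on existence theorems of convex analysis. The classical argument separates convex sets [6]. The shortest current ones apply conjugacy or subdifferentiability to a perturbed value function; see [8, Theorem 4.5] and [2, Sect. 2]. For polynomial data, one can also close the duality gap first and prove attainment afterwards [5].

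In this paper, we replace these existence theorems by a formula. Let $\rho(\mathbf u)$ be the least cost at which a nonnegative measure produces slack $\mathbf u$ in the moment bounds, and let $\mathbf G$ be a standard Gaussian vector. If the bounds are strictly feasible and the worst-case value is finite, then

$$\boldsymbol\lambda=\mathbb E[\rho(\mathbf G)\,\mathbf G]$$

is an optimal multiplier. To verify this, we add two measures and differentiate the Gaussian density once. The reformulation follows by substitution, for all truncation periods at once. A scalar example shows the mechanism.

**Example 1:** Maximize $\mathbb E_P[-d^+]$ over distributions on $[-1,1]$ with $\mathbb E_P[d]\ge0$. The optimal value is $0$, and an optimal multiplier is a number $\lambda\ge0$ with $-d^++\lambda d\le0$ on $[-1,1]$. These numbers form the interval $[0,1]$. Among nonnegative measures with first moment at least $u$, the smallest integral of $d^+$ is $\rho(u)=u^+$. The formula returns $\mathbb E[G^+G]=1/2$, the midpoint of the interval.

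The ingredients are classical. Encoding a multiplier problem in a sublinear function is the device behind the Hahn–Banach–Lagrange theorem [13]. The Gaussian integral is the Steiner point of the convex body with support function $\rho$ [11, 14], and moving the derivative onto the density is familiar from Gaussian smoothing [9]. The recursion over periods is that of robust dynamic programming [7] and also underlies [10]. Our contribution is to combine these ideas into a short proof that needs none of the cited results.

**Notation.** Vectors and matrices are bold. The symmetric $m\times m$ matrices form the space $\mathbb S^m$, with inner product $\mathbf A\cdot\mathbf B=\operatorname{tr}(\mathbf A\mathbf B)$ and positive semidefinite cone $\mathbb S^m_+$. We write $\nu[\varphi]$ for the integral of $\varphi$ against a measure $\nu$, and $\delta_{\mathbf d}$ for the unit mass at $\mathbf d$. References to [10] are to its preprint version.

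## 2 DRO with CU Sets

Let $\Xi_1,\dots,\Xi_T\subset\mathbb R^m$ be compact, and let $\Xi_0=\{\mathbf d_0\}$ consist of the known initial value. Given the preceding realization $\mathbf z\in\Xi_{k-1}$, the set $\widetilde{\mathcal U}_k(\mathbf z)$ consists of the distributions $P$ on $\Xi_k$ with

$$\underline{\boldsymbol\mu}_k(\mathbf z)\le\mathbb E_P[\mathbf d]\le\overline{\boldsymbol\mu}_k(\mathbf z),\qquad \mathbb E_P\big[(\mathbf d-\mathbf c_k(\mathbf z))(\mathbf d-\mathbf c_k(\mathbf z))^\top\big]\preceq\mathbf M_k(\mathbf z).\tag{D}$$

Two choices of center and bound occur in [10]. The sets are introduced with $(\mathbf c_k,\mathbf M_k)=(\boldsymbol\mu_k,\boldsymbol\Sigma_k)$ and dualized with $(\mathbf c_k,\mathbf M_k)=(\mathbf 0,\boldsymbol\Sigma_k')$, where $\boldsymbol\Sigma'_k=\boldsymbol\Sigma_k+\boldsymbol\mu_k\boldsymbol\mu_k^\top$. These choices can give different sets (Sect. 2.3), so we allow any center.

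In the Euclidean space $E=\mathbb R^m\times\mathbb R^m\times\mathbb S^m$, consider the self-dual cone $K=\mathbb R^m_+\times\mathbb R^m_+\times\mathbb S^m_+$ and the slack

$$\boldsymbol\Phi_k(\mathbf z,\mathbf d)=\big(\overline{\boldsymbol\mu}_k-\mathbf d,\ \ \mathbf d-\underline{\boldsymbol\mu}_k,\ \ \mathbf M_k-(\mathbf d-\mathbf c_k)(\mathbf d-\mathbf c_k)^\top\big),$$

with all parameters evaluated at $\mathbf z$. Then (D) reads $\mathbb E_P[\boldsymbol\Phi_k(\mathbf z,\cdot)]\in K$.

Fix decisions $\mathbf x_1,\dots,\mathbf x_T$ and real-valued costs $h_k$. Suppressing the decisions, set $g_{T+1}=0$ and

$$f_k(\mathbf d)=h_k(\mathbf x_k,\mathbf d)+g_{k+1}(\mathbf d),\qquad g_k(\mathbf z)=\sup_{P\in\widetilde{\mathcal U}_k(\mathbf z)}\mathbb E_P[f_k].$$

The nested constraint to be reformulated, which is (4) in [10], is

$$g_1(\mathbf d_0)\le B.\tag{1}$$

We make two assumptions for every $k$ and every $\mathbf z\in\Xi_{k-1}$.

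**(A1)** *The expectations exist:* $f_k$ is real-valued, measurable, and integrable under each $P\in\widetilde{\mathcal U}_k(\mathbf z)$.

**(A2)** *Relative interior:* the origin lies in the relative interior of

$$W=\{\mathbb E_P[\boldsymbol\Phi_k(\mathbf z,\cdot)]\mid P\text{ a distribution on }\Xi_k\}-K.$$

Assumption (A1) is the standing assumption of [10]. The relative interior hypothesis is not defined there and serves only to invoke [12]; (A2) is the interiority condition of that theory. It is equivalent to strict feasibility, that is, to $\mathbb E_{P^\circ}[\boldsymbol\Phi_k(\mathbf z,\cdot)]\in\operatorname{int}K$ for some $P^\circ$. Indeed, $W$ is full dimensional, so under (A2) it contains a point of $\operatorname{int}K$, and $K+\operatorname{int}K\subseteq\operatorname{int}K$. The converse is immediate. We return to both assumptions in Sect. 2.3.

### 2.1 Reformulation

We first construct the multiplier for one period and one value of $\mathbf z$. In the lemma and its proof, all measures are finite, nonnegative, and integrate $f$.

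**Lemma 1** *Let $f:\Xi\to\mathbb R$ be measurable, let $\boldsymbol\Phi:\Xi\to E$ be bounded and measurable, and let $v\in\mathbb R$. Suppose that*

*(a) every distribution $P$ with $\mathbb E_P[\boldsymbol\Phi]\in K$ has $\mathbb E_P[f]\le v$;*

*(b) some distribution $P^\circ$ has $\mathbb E_{P^\circ}[\boldsymbol\Phi]\in\operatorname{int}K$.*

*With $\mathbf G$ a standard Gaussian vector in $E$, define*

$$\rho(\mathbf u)=\inf_\nu\big\{\nu[v-f]\ \big|\ \nu[\boldsymbol\Phi]-\mathbf u\in K\big\},\qquad\boldsymbol\lambda=\mathbb E[\rho(\mathbf G)\,\mathbf G].\tag{2}$$

*Then $\boldsymbol\lambda\in K$, and $f(\mathbf d)+\langle\boldsymbol\lambda,\boldsymbol\Phi(\mathbf d)\rangle\le v$ for all $\mathbf d\in\Xi$.*

*Proof* Say that $\nu$ *covers* $\mathbf u$ if $\nu[\boldsymbol\Phi]-\mathbf u\in K$, and call $\nu[v-f]$ its *cost*.

*Adding covers:* By (b), $K$ contains a closed ball of some radius $r>0$ around $\mathbb E_{P^\circ}[\boldsymbol\Phi]$. Hence $(\|\mathbf u\|/r)P^\circ$ covers $\mathbf u$, and $\rho(\mathbf u)\le C\|\mathbf u\|$ with $C=(v-\mathbb E_{P^\circ}[f])/r$. By (a) and normalization, every cover of $\mathbf 0$ has nonnegative cost, so $\rho(\mathbf 0)=0$. If $\nu$ covers $\mathbf w$ and $\nu'$ covers $\mathbf u$, then $\nu+s\nu'$ covers $\mathbf w+s\mathbf u$ for $s>0$. Therefore

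$$\rho(\mathbf w+s\mathbf u)\le\rho(\mathbf w)+s\rho(\mathbf u).\tag{3}$$

In particular, $0\le\rho(-\mathbf u)+\rho(\mathbf u)$, so $\rho$ is finite. By (3), it is $C$-Lipschitz.

*Averaging:* Integrate (3) in $\mathbf w$ against the standard Gaussian density $\gamma$, shift the variable on the left, and let $s\downarrow0$:

$$\rho(\mathbf u)\ \ge\ \int\rho(\mathbf w)\,\frac{\gamma(\mathbf w-s\mathbf u)-\gamma(\mathbf w)}{s}\,\mathrm d\mathbf w\ \longrightarrow\ \int\rho(\mathbf w)\langle\mathbf w,\mathbf u\rangle\gamma(\mathbf w)\,\mathrm d\mathbf w=\langle\boldsymbol\lambda,\mathbf u\rangle.\tag{4}$$

Dominated convergence applies because $|\rho(\mathbf w)|\le C\|\mathbf w\|$ and, for $s\le1$, the mean value theorem bounds the absolute value of the quotient by $\|\mathbf u\|(\|\mathbf w\|+\|\mathbf u\|)e^{\|\mathbf u\|\|\mathbf w\|}\gamma(\mathbf w)$.

*Two particular covers:* The measure $\delta_{\mathbf d}$ covers $\boldsymbol\Phi(\mathbf d)$, so (4) gives $\langle\boldsymbol\lambda,\boldsymbol\Phi(\mathbf d)\rangle\le v-f(\mathbf d)$. The zero measure covers $-\mathbf y$ for every $\mathbf y\in K$, so (4) gives $\langle\boldsymbol\lambda,\mathbf y\rangle\ge0$. Since $K$ is self-dual, $\boldsymbol\lambda\in K$. □

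The variables of the reformulation are functions $p_k:\Xi_{k-1}\to\mathbb R$ and $\boldsymbol\lambda_k=(\overline{\mathbf q}_k,\underline{\mathbf q}_k,\mathbf R_k):\Xi_{k-1}\to E$. With variables and parameters evaluated at $\mathbf z$, let

$$\begin{aligned}
Q_k(\mathbf z,\mathbf d)&=p_k+(\overline{\mathbf q}_k-\underline{\mathbf q}_k)^\top\mathbf d+(\mathbf d-\mathbf c_k)^\top\mathbf R_k(\mathbf d-\mathbf c_k),\\
S_k(\mathbf z)&=p_k+\overline{\mathbf q}_k^\top\overline{\boldsymbol\mu}_k-\underline{\mathbf q}_k^\top\underline{\boldsymbol\mu}_k+\mathbf R_k\cdot\mathbf M_k.
\end{aligned}$$

They are linked by the identity

$$Q_k(\mathbf z,\mathbf d)=S_k(\mathbf z)-\langle\boldsymbol\lambda_k(\mathbf z),\boldsymbol\Phi_k(\mathbf z,\mathbf d)\rangle.\tag{5}$$

For $(\mathbf c_k,\mathbf M_k)=(\mathbf 0,\boldsymbol\Sigma_k')$, these are the functions $Q$ and $S_k$ of [10], up to a misprint in $Q$, and system (6) below is system (8) there.

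**Theorem 1** (Nohadani and Sharma) *Assume (A1) and (A2), and let $t\in\{1,\dots,T\}$. Constraint (1) holds if and only if there are functions $p_k,\overline{\mathbf q}_k,\underline{\mathbf q}_k,\mathbf R_k$, $k=1,\dots,t$, such that*

$$\begin{aligned}
S_1(\mathbf d_0)&\le B\\
Q_k(\mathbf z,\mathbf d)&\ge h_k(\mathbf x_k,\mathbf d)+S_{k+1}(\mathbf d)&&\forall(\mathbf z,\mathbf d)\in\Xi_{k-1}\times\Xi_k,\ \ k<t\\
Q_t(\mathbf z,\mathbf d)&\ge h_t(\mathbf x_t,\mathbf d)+g_{t+1}(\mathbf d)&&\forall(\mathbf z,\mathbf d)\in\Xi_{t-1}\times\Xi_t\\
\overline{\mathbf q}_k(\mathbf z),\ \underline{\mathbf q}_k(\mathbf z)&\ge\mathbf 0,\quad\mathbf R_k(\mathbf z)\succeq\mathbf 0&&\forall\mathbf z\in\Xi_{k-1},\ \ k\le t.
\end{aligned}\tag{6}$$

*Proof* *From (1) to (6):* Every $g_k$ is finite. For $k\ge2$ this is part of (A1), and $-\infty<g_1(\mathbf d_0)\le B$. Define $\boldsymbol\lambda_k(\mathbf z)$ by (2) with $\boldsymbol\Phi=\boldsymbol\Phi_k(\mathbf z,\cdot)$, $f=f_k$, and $v=g_k(\mathbf z)$. Define $p_k(\mathbf z)$ by the equation $S_k(\mathbf z)=g_k(\mathbf z)$. Lemma 1 and (5) give $\boldsymbol\lambda_k(\mathbf z)\in K$ and

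$$Q_k(\mathbf z,\mathbf d)\ge f_k(\mathbf d)=h_k(\mathbf x_k,\mathbf d)+g_{k+1}(\mathbf d).$$

Since $S_k=g_k$ for all $k\le T$, these functions satisfy (6) for every $t$.

*From (6) to (1):* Suppose that $Q_k\ge f_k$ pointwise. For $P\in\widetilde{\mathcal U}_k(\mathbf z)$, both $\boldsymbol\lambda_k(\mathbf z)$ and $\mathbb E_P[\boldsymbol\Phi_k(\mathbf z,\cdot)]$ lie in $K$, so (5) gives

$$S_k(\mathbf z)\ge\mathbb E_P[Q_k(\mathbf z,\cdot)]\ge\mathbb E_P[f_k].$$

Thus $S_k\ge g_k$. If $k>1$, the second line of (6) then gives $Q_{k-1}\ge f_{k-1}$. The third line of (6) starts this chain at $k=t$, and it ends with $g_1(\mathbf d_0)\le S_1(\mathbf d_0)\le B$. □

This completes the proof of the reformulation. The case $t=T$ removes all suprema, since $g_{T+1}=0$. The second half of the proof does not use (A2). It also never integrates the variables with respect to $\mathbf z$, so they need not be measurable.

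### 2.2 Borel Decision Rules

When multipliers come from an existence theorem, their measurable dependence on the past calls for a separate selection result, as in [1, 3]. Formula (2) makes the selection itself. The next proposition records this by-product, which is not needed for Theorem 1.

**Proposition 1** *Assume (A2). If each $h_k(\mathbf x_k,\cdot)$ is bounded and Borel, and the parameters in (D) are Borel functions of $\mathbf z$, then (A1) holds and the functions $p_k,\boldsymbol\lambda_k$ constructed above are Borel.*

*Proof* Suppose that $f_k$ is bounded and Borel, as it is for $k=T$. Regard the slack $\boldsymbol\Phi^\theta$, the worst-case value $v(\theta)$, and $\rho(\theta,\mathbf u)$ as functions of the strictly feasible parameter $\theta=(\underline{\boldsymbol\mu},\overline{\boldsymbol\mu},\mathbf c,\mathbf M)$. We have

$$v(\theta)=\min_{\boldsymbol\lambda\in K}\ \sup_{\mathbf d\in\Xi_k}\big\{f_k(\mathbf d)+\langle\boldsymbol\lambda,\boldsymbol\Phi^\theta(\mathbf d)\rangle\big\},$$

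where "$\le$" follows by integration and "$\ge$" is Lemma 1. The slack is continuous in $\theta$, uniformly in $\mathbf d$. Hence $v$ is an infimum of continuous functions and is upper semicontinuous.

Adding an arbitrarily small multiple of $P^\circ$ to a cover shows that $K$ may be replaced by $\operatorname{int}K$ in (2). The set $\{\rho<a\}$ is therefore the union over $\nu$ of the open sets

$$\big\{(\theta,\mathbf u)\ \big|\ \nu[\boldsymbol\Phi^\theta]-\mathbf u\in\operatorname{int}K,\ \ \nu(\Xi_k)\,v(\theta)-\nu[f_k]<a\big\}.$$

So $\rho$ is jointly Borel, and $\mathbb E[\rho(\theta,\mathbf G)\mathbf G]$ is Borel by Fubini's theorem. Substituting the parameters at $\mathbf z$ shows that $g_k$, $\boldsymbol\lambda_k$, and hence $p_k$ are Borel. As $|g_k|\le\sup|f_k|$, the argument can be repeated for $k-1$. □

### 2.3 The Assumptions

Two examples explain how the statement in [10] has to be read. In both, $m=1$, $T=2$, $h_2=0$, and the two periods have the same constant uncertainty set.

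**Example 2:** The relative interior cannot be that of $\widetilde{\mathcal U}_k(\mathbf z)$ within its own affine hull. Take $\Xi_1=[-1,1]$, mean bounds $\pm1$, $c_1=M_1=0$, $h_1=|d|$, and $B=0$. The set $\{\delta_0\}$ is its own relative interior, and (1) holds. A solution of (6) would have $S_2\ge g_2=0$, and hence

$$p_1+\overline q_1+\underline q_1\le0,\qquad p_1+(\overline q_1-\underline q_1)d+R_1d^2\ge|d|\quad\forall d\in[-1,1].$$

Setting $d=0$ forces $p_1=\overline q_1=\underline q_1=0$. The remaining inequality $R_1d^2\ge|d|$ fails near $0$.

**Example 3:** The system must use the same center as the set. Take $\Xi_1=[0,2]$, mean bounds $0$ and $2$, $\mu_1=1$, $\Sigma_1=1/4$, $h_1=-d$, and $B=-1/2$. Under the centered bound $\mathbb E[(d-1)^2]\le1/4$, the worst-case value is $-1/2$. The raw bound $\mathbb E[d^2]\le5/4$ admits $\delta_0$ and gives the value $0$. In both cases $\delta_1$ is strictly feasible. Thus the centered constraint holds, while the system with $(0,\Sigma_1')$ is infeasible. Theorem 1 gives the correct system for each set.

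The proof also extends to two borderline cases.

*Infinite expectations.* Suppose that the expectations defining $g_k$ are only known to exist in $[-\infty,\infty]$. Moving the mass of $P^\circ$ to a fine finite net of $\Xi_k$ preserves strict feasibility, so $P^\circ$ may be taken finitely supported. Going backward in $k$, this gives $g_k>-\infty$. For any $\mathbf d$, the distribution $(1-\epsilon)P^\circ+\epsilon\delta_{\mathbf d}$ is feasible for small $\epsilon>0$, so $g_k(\mathbf z)<\infty$ forces $g_{k+1}(\mathbf d)<\infty$. Hence (1) makes every $g_k$ finite, and both halves of the proof apply as written.

*Equal mean bounds.* The lower and upper mean bounds are distinct in [10]. If two of them coincide, keep one of the two slack coordinates and replace the factor $\mathbb R_+^2$ of $K$ by $\{0\}$. Assume (A2) for this cone, and let $f_k$ be bounded. Define $\rho$ and $\mathbf G$ on the span of $W$, which contains $K$ and all slack values. Every $\mathbf u$ in the span has a positive multiple in $W$ and so has a cover. Applying (3) to a basis and its negatives gives $\rho(\mathbf u)\le C\|\mathbf u\|$. The rest of the argument is unchanged, except that $\boldsymbol\lambda$ now lies in the dual cone of $K$. Each of its free coordinates is written as $\overline q-\underline q$ with $\overline q,\underline q\ge0$.

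## 3 Conclusion

When the expectations exist and the moment bounds are strictly feasible, the reformulation of a DRO constraint over CU sets follows from one inequality, (3), and its Gaussian average. This argument takes the place of conic duality and gives a single solution for every truncation period. For bounded Borel costs and Borel parameters, that solution is Borel. We make no computational claim, since evaluating $\rho$ is itself a moment problem.

## References

1. Bouchard, B., Nutz, M.: Arbitrage and duality in nondominated discrete-time models. Ann. Appl. Probab. **25**(2), 823–859 (2015)
2. Chen, L.L., Roth, J.: Repair-based duality for distributionally robust optimization via conditional-moment optimal transport. arXiv:2603.20503 (2026)
3. Clerico, E.: Borel selection of dominating hyperplanes. arXiv:2603.19973 (2026)
4. Delage, E., Ye, Y.: Distributionally robust optimization under moment uncertainty with application to data-driven problems. Oper. Res. **58**(3), 595–612 (2010)
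5. Halaseh, S., Magron, V., Skomra, M.: Duality attainment and strict feasibility of the generalized moment problem and its relaxations. arXiv:2604.15072 (2026)
6. Isii, K.: On sharpness of Tchebycheff-type inequalities. Ann. Inst. Stat. Math. **14**, 185–197 (1962)
7. Iyengar, G.N.: Robust dynamic programming. Math. Oper. Res. **30**(2), 257–280 (2005)
8. Kuhn, D., Shafiee, S., Wiesemann, W.: Distributionally robust optimization. arXiv:2411.02549 (2024)
9. Nesterov, Y., Spokoiny, V.: Random gradient-free minimization of convex functions. Found. Comput. Math. **17**(2), 527–566 (2017)
10. Nohadani, O., Sharma, K.: Optimization under connected uncertainty. Preprint, Northwestern University. Revised version, with different numbering: INFORMS J. Optim. **4**(3), 326–346 (2022), arXiv:2202.10602
11. Schneider, R.: Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press (2014)
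12. Shapiro, A.: On duality theory of conic linear problems. In: Semi-Infinite Programming, pp. 135–165. Springer (2001)
13. Simons, S.: The Hahn–Banach–Lagrange theorem. Optimization **56**, 149–169 (2007)
14. Vitale, R.A.: The Steiner point in infinite dimensions. Israel J. Math. **52**, 245–250 (1985)
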